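# Limited Memory and the Convergence of Stochastic Choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent chooses using a random subset of their past experiences, of expected size $k$. Fudenberg, Lanzani, and Strack showed that if the agent's action frequencies converge, the limit is a stochastic memory equilibrium. We determine exactly when the convergence hypothesis can be dropped. Frequencies converge almost surely in every environment with $n$ actions if and only if $n=2$, or $k\le1$, or $n=3$ and $k\le\kappa$, where $\kappa\approx1.2898$ solves $2\kappa e^{-\kappa}=2-\kappa$. The limit is always nonrandom if and only if $k\le1$, or $n=2$ and $k\le\kappa$. In particular there can be several limit frequencies, which answers a question of those authors, and there can be none. For every $k$, the long-run distance from equilibrium is at most the survival probability of a Poisson$(k)$ branching process, and this bound is sharp.

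## 1 Introduction

A commuter picks a route after recalling a few earlier trips. Routes taken often come to mind often, so today's habits determine the evidence behind tomorrow's choices. The commuter might settle into a stable mix of routes, or into one of several mixes depending on early luck, or never settle at all. An equilibrium prediction means something different in each case.

Fudenberg, Lanzani, and Strack [2026], henceforth FLS, study a Bayesian agent who recalls $k$ experiences on average. Their Theorem 1 says that every limit frequency of actions is a stochastic memory equilibrium. It does not say whether a limit frequency exists, and their footnote 10 leaves open whether there can be more than one.

We settle both questions for every memory capacity and every number of actions. The table gives the capacities at which each property holds in all environments and under all optimal policies.

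| Number of actions | Almost sure convergence to an equilibrium | Almost sure convergence to a nonrandom equilibrium |
|---|---|---|
| 2 | all $k$ | $k\le\kappa$ |
| 3 | $k\le\kappa$ | $k\le1$ |
| 4 or more | $k\le1$ | $k\le1$ |

Each condition is necessary and sufficient. When the condition in the middle column fails, there is an environment with a unique equilibrium in which frequencies almost surely do not converge. When the condition in the last column fails, there is one with several limit frequencies. In all of these examples the agent is correctly specified and never indifferent.

We also give a version of the FLS theorem that needs no convergence hypothesis at any capacity. Let $\rho(k)$ be the largest root in $[0,1]$ of $\rho=1-e^{-k\rho}$. Almost surely, every limit point of the action frequencies is within total variation distance $\rho(k)$ of every equilibrium generated by the agent's policy. No smaller constant works, even when the equilibrium is unique.

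**Related Work** FLS give examples with multiple equilibria, and prove convergence in a normal environment with two actions (their Proposition 7). The closest other paper is Heller and Mohlin [2018], on deterministic population dynamics in which newcomers apply an arbitrary rule to a sample of actions. They show that a mean sample size below one forces global convergence, that a mean above one permits multiple steady states, and that a mean above two permits multiple locally stable states. Our upper bound $\rho(k)$, and with it the case $k\le1$, is a Poisson version of their contraction argument. Convergence with two actions parallels the result of Hill et al. [1980] for urns. The main new contributions are the two thresholds at $\kappa$, the matching examples for Bayesian agents, and the sharpness of $\rho(k)$.

We use standard stochastic approximation results from Pemantle [1990], Benaïm [1999], and Raimond and Tarrès [2023]. Benaïm and Hirsch [1999] used area contraction to prove convergence of stochastic fictitious play in $2\times2$ games. Ordinary area need not contract here, and our main step is to find one weighted area that contracts under every decision rule.

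Our embedding result is in the spirit of Smale [1976] on competing species. It perturbs pure imitation, as in Cox et al. [2013], and turns polynomials into sampling rules through Pólya's theorem, as in Mossel and Peres [2005]. The three-action example adapts the predator-prey instability of Rosenzweig and MacArthur [1963]. Nyarko [1991] obtained cycles from misspecification, which plays no role here.

## 2 The Model

We use the baseline model of FLS. An *environment* consists of a set $A$ of $n\ge2$ actions, a finite set $Y$ of outcomes, a utility function $u:A\times Y\to\mathbb R$, true outcome distributions $p^*\in\Delta(Y)^A$, and a prior $\mu_0$ on $\Delta(Y)^A$ whose support contains $p^*$.

**Memory and Choice** An *experience* is a pair $(a,y)$. At the start of period $t+1$, each of the $t$ past experiences is recalled independently with probability $\min\{1,k/t\}$, where $k>0$. The *database* $d\in\mathbb N^{A\times Y}$ counts the recalled experiences, and the posterior is proportional to $\prod_{a,y}p_a(y)^{d(a,y)}\mu_0(dp)$.

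An *optimal Markovian policy* $\pi$ assigns to each posterior an action that maximizes current expected utility. Write $b(d)$ for the action it selects at $d$. An environment is *strict* if the best reply is unique at every database made of pairs with $p_a^*(y)>0$. In a strict environment all optimal policies generate the same behavior.

**Limit Frequencies** Let $\alpha_t\in\Delta(A)$ be the empirical distribution of the first $t$ actions, and let $\|\cdot\|$ be the total variation norm, that is, half the $\ell^1$ norm. A distribution $\alpha$ is a *limit frequency under $\pi$* if
$$\mathbb P_\pi\Big[\limsup_{t\to\infty}\|\alpha_t-\alpha\|\le\varepsilon\Big]>0\qquad\text{for all }\varepsilon>0.$$
It is a *limit frequency* if this holds for some optimal Markovian $\pi$.

**Equilibrium** Fix $\pi$. For $N\in\mathbb N^A$, let $\varphi(N)\in\Delta(A)$ be the law of $b(d)$ when $d$ has $N_a$ experiences of each action $a$, with outcomes drawn independently from $p_a^*$. We call any map $\mathbb N^A\to\Delta(A)$ a *count rule*, and write $|N|=\sum_aN_a$. The *response map* of $\varphi$ is the analytic function
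$$\psi(\alpha)=\mathbb E[\varphi(N)],\qquad N_a\sim\mathrm{Poisson}(k\alpha_a)\text{ independent}.\tag{1}$$
A *$\pi$-equilibrium* is a fixed point of $\psi$, and one exists by Brouwer's theorem. A *stochastic memory equilibrium* is defined in the same way, except that any measurable selection of mixed best replies may replace $\pi$. Thus every $\pi$-equilibrium is a stochastic memory equilibrium, and the two notions coincide in strict environments.

**The Mean Dynamic** Let $A^0=\varnothing$, and let $A^{j+1}$ be the set of actions $a$ with $\varphi_a(N)>0$ for some $N$ supported on $A^j$. These sets increase to the set $A_\pi$ of *reachable* actions. The agent plays only reachable actions, and $\psi$ maps $\Delta(A_\pi)$ to itself. The *mean dynamic* is
$$\dot\alpha=F(\alpha):=\psi(\alpha)-\alpha,\qquad\alpha\in\Delta(A_\pi).\tag{2}$$
A rest point is *hyperbolic* if the derivative of $F$ on the tangent space of $\Delta(A_\pi)$ has no eigenvalue with zero real part. It is a *sink* if all real parts are negative.

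A compact set is *invariant* if it is a union of solutions defined for all real times. It is *internally chain transitive* if, in addition, any two of its points can be joined within it by arbitrarily long solution segments separated by arbitrarily small jumps.

**Lemma 1.** *Fix an optimal Markovian policy $\pi$.*

1. *Almost surely, the set $\mathcal L$ of limit points of $(\alpha_t)$ is connected and internally chain transitive for (2).*
2. *Every point of a compact invariant subset of $\Delta(A_\pi)$ has support $A_\pi$.*
3. *Every limit frequency under $\pi$ is a rest point of (2).*
4. *The frequencies converge to each sink with positive probability. A hyperbolic rest point that is not a sink is not a limit frequency under $\pi$.*

This lemma collects what we need from stochastic approximation. All proofs are in the Appendix.

## 3 Convergence to Equilibrium

**Definition 1.** The pair $(n,k)$ is *convergent* if, in every environment with $n$ actions and under every optimal Markovian policy, $\alpha_t$ converges almost surely to a stochastic memory equilibrium. It is *determinate* if, in addition, the limit is always nonrandom.

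The function $2ke^{-k}+k-2$ is strictly increasing on $(0,\infty)$. Let $\kappa$ be its zero, so that $1.28<\kappa<1.29$.

**Theorem 1.** *Let $n\ge2$ and $k>0$.*

1. *The pair $(n,k)$ is convergent if and only if $n=2$, or $k\le1$, or $n=3$ and $k\le\kappa$. Otherwise there is a strict environment with $n$ actions and a unique stochastic memory equilibrium in which no limit frequency exists and $\alpha_t$ almost surely does not converge.*
2. *The pair $(n,k)$ is determinate if and only if $k\le1$, or $n=2$ and $k\le\kappa$. Otherwise there is a strict environment with $n$ actions and two distinct limit frequencies, to each of which $\alpha_t$ converges with positive probability.*

The next theorem measures how much equilibrium predicts when convergence can fail. Note that $\rho(k)=0$ exactly when $k\le1$.

**Theorem 2.** *In every environment, for every optimal Markovian policy $\pi$ and every $\pi$-equilibrium $\alpha^*$,*
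$$\limsup_{t\to\infty}\|\alpha_t-\alpha^*\|\le\rho(k)\qquad\text{almost surely.}$$
*For every $k>1$ and $\eta>0$, there is a strict environment with four actions and a unique stochastic memory equilibrium $\alpha^*$ in which the left side is almost surely at least $\rho(k)-\eta$.*

To see where $\kappa$ comes from, suppose one action has a small frequency $x$, and that the agent takes it only after recalling it. To sustain itself to first order in $x$, it must be chosen with probability $1/k$ when it is recalled once. Its self-reinforcement is strongest if it is always chosen when recalled twice, and is chosen after a single recollection only when few other experiences come to mind. For $k$ near $\kappa$, this rule selects the action with probability
$$x+q(k)x^2+O(x^3),\qquad q(k):=\frac{k^2}2+ke^{-k}(2+k)-2=\frac{2+k}2\big(2ke^{-k}+k-2\big).\tag{3}$$
Increasing returns therefore first appear at $\kappa$. With two actions they produce multiple limits, and with a third action they produce oscillation.

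To prove that neither happens at lower capacities, we need a bound that holds on the whole simplex and for every rule. For strictly positive $\alpha$, define
$$V(\alpha)=\min\Big\{\sum_ac_a\log\frac{c_a}{\alpha_a}\ :\ c_a\ge1\text{ for all }a,\ \ \sum_ac_a=n+1\Big\}.\tag{4}$$

**Lemma 2.** *Let $n\in\{2,3\}$ and $k\le\kappa$. For every count rule on $n$ actions, $\operatorname{div}(e^VF)<0$ on the interior of the simplex, where the divergence is taken within the simplex.*

With two actions, the lemma says that $e^VF$ is strictly decreasing, so the rest point is unique. With three actions, it says that (2) shrinks the weighted area of every region. This excludes closed invariant curves, and convergence then follows from Lemma 1 and planar topology. The necessity statements follow from the constructions in the next section.

## 4 Multiplicity and Cycles

### 4.1 Implementing Count Rules

The agent cannot randomize and must best respond to a posterior, so we first show that our rules are consistent with the model. Fix an action $0\in A$. Let $\lambda_L(j)$ be the probability that $j$ independent uniform draws from $\{1,\dots,L\}$ are distinct. It vanishes for $j>L$, and tends to one as $L\to\infty$ for fixed $j$.

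**Lemma 3.** *For every count rule $\varphi$ with $\varphi(0)=\delta_0$ and every $L\ge1$, there is a strict environment whose count rule is*
$$\varphi^L(N)=\lambda_L(|N|)\,\varphi(N)+\big(1-\lambda_L(|N|)\big)\,\delta_0.$$

Recalled outcomes supply the randomization, and polynomial interpolation supplies a prior that makes the choices optimal. The lemma allows actions that are never chosen, so each example below extends to any larger number of actions.

### 4.2 Capacity above One

Call a polynomial vector field $P$ on $\Delta(\{1,\dots,m\})$ *inward* if $\sum_iP_i=0$ on the simplex and $P_i(\beta)>0$ whenever $\beta_i=0$. As soon as $k>1$, one additional action suffices to reproduce any such field exactly.

**Proposition 1.** *Let $k>1$, $0<\underline x<\rho(k)$, and $m\ge2$, and let $P$ be inward. There are a strict environment with $A=A_\pi=\{0,\dots,m\}$ and a number $x^*\in(\underline x,1)$ such that:*

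1. *Under (2), $x=1-\alpha_0$ follows an autonomous equation for which $x^*$ is a globally attracting sink.*
2. *On the slice $\alpha=(1-x^*,x^*\beta)$, equation (2) is $\dot\beta=c'P(\beta)$ for a constant $c'>0$.*

Action $0$ absorbs the periods in which nothing useful is recalled. In the other periods the agent mostly imitates a recalled nonzero action. Imitation has no effect on the expected relative frequencies $\beta$, so a small departure from it controls their motion.

**Corollary 1.** *Let $k>1$.*

1. *For every $J\ge1$, there is a strict environment with three actions and exactly $J$ limit frequencies, all of which are sinks.*
2. *For every $\eta>0$, there is a strict environment with four actions, a unique stochastic memory equilibrium $\alpha^*$, and no limit frequency, in which $\limsup_t\|\alpha_t-\alpha^*\|\ge\rho(k)-\eta$ almost surely.*

### 4.3 Capacity above $\kappa$

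Above $\kappa$, each failure occurs with one action fewer.

**Proposition 2.** *Let $k>\kappa$.*

1. *There is a strict environment with two actions in which (2) has at least two sinks.*
2. *There is a strict environment with three actions, a unique stochastic memory equilibrium, and no limit frequency.*

In both examples action $1$ has the increasing returns in (3). In the second, action $2$ displaces action $1$ when both are recalled, but cannot sustain itself alone.

## 5 Conclusion

Theorem 1 identifies all the pairs $(n,k)$ for which the conditional result of FLS becomes a convergence theorem. Theorem 2 gives the best bound on the distance from equilibrium that depends only on $k$. Any further convergence result must therefore restrict the environment.

Our counterexamples use specially constructed priors that are correlated across actions and give weight to outcomes that never occur. We have not determined what happens for particular families, such as independent beta priors with many actions. Nor have we treated a continuum of outcomes, or rehearsal and recency.

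## A Appendix

### A.1 Preliminaries

We use three known results. The first two concern a bounded adapted process in Euclidean space with
$$X_{t+1}-X_t=\frac{f(X_t)+\xi_{t+1}+r_{t+1}}{t+1},$$
where $f$ is smooth and the $\xi_t$ are uniformly bounded martingale differences.

**(F1)** If $r_t\to0$ almost surely, then the limit set of $(X_t)$ is almost surely connected and internally chain transitive for $\dot x=f(x)$. See Benaïm [1999], Propositions 4.1 and 4.2, Remark 4.5, and Theorem 5.7.

**(F2)** Suppose $r_t=O(1/t)$, $f(x^*)=0$, and $Df(x^*)$ has an eigenvalue with positive real part. If the conditional covariance of $\xi_{t+1}$ has a positive definite limit on $\{X_t\to x^*\}$, then this event has probability zero. This is a special case of Raimond and Tarrès [2023], Theorem 2.2.4, which extends Pemantle [1990].

**(F3)** For a planar flow with isolated rest points, each point of an internally chain transitive set is a rest point, lies on a periodic orbit, or lies on a cyclic chain of rest points and connecting orbits contained in the set. See Benaïm and Hirsch [1995] and Benaïm [1999], Theorem 6.12.

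**Proof of Lemma 1.** Let $E=\{(a,y):a\in A_\pi,\ p_a^*(y)>0\}$, and let $v_t\in\Delta(E)$ be the empirical distribution of experiences. Define $\iota\alpha\in\Delta(E)$ by $(\iota\alpha)(a,y)=\alpha_ap_a^*(y)$. Let $g(v)$ be the law of the next experience when the database has independent Poisson coordinates with means $kv$. The map $g$ is smooth, takes values in $\iota\Delta(A_\pi)$, and satisfies $g(\iota\alpha)=\iota\psi(\alpha)$.

For $t>k$, replacing each of the $t$ recall indicators by a Poisson variable with mean $k/t$ changes the law of the database by at most $k^2/t$ in total variation. Hence
$$v_{t+1}-v_t=\frac{g(v_t)-v_t+\xi_{t+1}+O(1/t)}{t+1},\tag{5}$$
where $\xi_{t+1}$ is the indicator vector of the next experience minus its conditional mean.

*Part 1.* The martingale strong law gives $v_t-\iota\alpha_t\to0$ almost surely (FLS, Lemma A.1). Summing (5) over outcomes therefore gives a recursion for $\alpha_t$ with field $F$ and a vanishing remainder. Apply (F1).

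*Part 2.* A solution of (2) that lies in the simplex at all real times satisfies
$$\alpha(0)=\int_{-\infty}^0e^s\,\psi(\alpha(s))\,ds.\tag{6}$$
If $\alpha$ is positive on $A^j$, then $\psi(\alpha)$ is positive on $A^{j+1}$. By induction and (6), all points of a compact invariant set are positive on every $A^j$.

*Part 3.* A limit frequency lies in the closed set $\Delta(A_\pi)$. If $F(\alpha)\ne0$, a small ball around $\alpha$ contains no nonempty compact invariant set, so it almost surely does not contain $\mathcal L$.

*Part 4.* Let $\alpha^*$ be a hyperbolic rest point and put $v^*=\iota\alpha^*$. A small ball around $\alpha^*$ contains no nonempty compact invariant set other than $\{\alpha^*\}$. So $\alpha^*$ is a limit frequency under $\pi$ if and only if $\mathbb P[v_t\to v^*]>0$.

Because $g$ takes values in $\iota\Delta(A_\pi)$, the eigenvalues of $Dg(v^*)-I$ are those of $DF(\alpha^*)$, possibly together with $-1$. On $\{v_t\to v^*\}$, the conditional covariance of $\xi_{t+1}$ tends to $\operatorname{diag}(v^*)-v^*v^{*\top}$. By part 2, this matrix is positive definite on the tangent space of $\Delta(E)$. If $\alpha^*$ is not a sink, (F2) gives the claim.

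If $\alpha^*$ is a sink, choose an inner product such that $\langle v-v^*,g(v)-v\rangle\le0$ on a small ball $B$ around $v^*$. While $v_t\in B$, equation (5) gives
$$\mathbb E_t|v_{t+1}-v^*|^2\le|v_t-v^*|^2+C/t^2.$$
Thus $|v_t-v^*|^2+\sum_{j\ge t}C/j^2$, stopped on leaving $B$, is a nonnegative supermartingale. If the process is close enough to $v^*$ at a late enough date, it stays in $B$ forever with positive probability. It then converges to $v^*$ by part 1.

Such a starting point is reached with positive probability. By parts 1 and 2, every experience in $E$ occurs infinitely often. So some positive-probability history of length greater than $k$ contains, for each $a\in A_\pi$, a database at which $a$ is chosen. All later recall probabilities lie in $(0,1)$, so every finite continuation of this history in $E$ has positive probability. Long continuations bring $v_t$ arbitrarily close to $v^*$. ∎

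### A.2 Proofs for Section 3

**Proof of Lemma 2.** A rule with capacity $k<\kappa$ has the same response map as the rule with capacity $\kappa$ that first discards each recalled experience with probability $1-k/\kappa$. We may therefore take $k=\kappa$.

The minimizer in (4) is unique. It is $c_a=\max\{1,\tau\alpha_a\}$, with $\tau$ chosen so that $\sum_ac_a=n+1$. By the envelope theorem, $V$ is $C^1$ and $\partial_aV=-c_a/\alpha_a$.

Formula (1) defines $\psi$ on the whole positive orthant, and its coordinates sum to one there. So the trace of $D\psi$ on the tangent space of the simplex is its full trace, which is $\mathbb E[\sum_a\varphi_a(N)N_a/\alpha_a]-k$. Set $T_a=(N_a-c_a)/\alpha_a$. Then
$$e^{-V}\operatorname{div}(e^VF)=\operatorname{div}F+\nabla V\cdot F=\mathbb E\Big[\sum_a\varphi_a(N)T_a\Big]-k-(n-1)+(n+1).$$
It suffices to prove that
$$S:=\mathbb E\big[\max_aT_a\big]-k+2<0.$$
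Order the actions so that $\alpha_1\le\alpha_2\le\alpha_3$. When $n=2$, label them $2$ and $3$, set $\alpha_1=N_1=0$, and omit $T_1$. We write $T^+$ and $T^-$ for positive and negative parts. Since $(N_a-1)^+\le\binom{N_a}2$,
$$\mathbb E[T_a^+]\le k^2\alpha_a/2\qquad\text{whenever }c_a=1.\tag{7}$$

*Case 1: $\alpha_2\le\alpha_3/2$.* Here $c_3=2$ and the other $c_a$ equal one. Put $z=\alpha_3$ and $s=1-z\in(0,1/2]$. If $N_1+N_2=0$, then $T_a=-1/\alpha_a\le-2/z\le T_3$ for $a\ne3$. Therefore
$$\max_aT_a\le T_3+\sum_{a\ne3}T_a^++\mathbf 1\{N_1+N_2>0\}\,T_3^-.$$
We have $\mathbb ET_3=k-2/z$ and $\mathbb ET_3^-=e^{-kz}(2+kz)/z$. Independence and (7) give
$$zS\le-2s+\frac{k^2sz}2+e^{-k}(e^{ks}-1)(2+kz).$$
Let $w=ks\in(0,1)$. Using $e^w-1\le2w/(2-w)$ and $2+kz=2-w+k$, we obtain
$$zS\le s\,q(k)+w^2\Big(\frac{ke^{-k}}{2-w}-\frac12\Big).$$
This is negative, because $q(\kappa)=0$ and $ke^{-k}\le1/e$.

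*Case 2: $\alpha_2>\alpha_3/2$ and $x:=\alpha_1\le1/4$.* Here $c_1=1$ if action $1$ is present, and $c_a=3\alpha_a/(1-x)$ for $a=2,3$. Put
$$p=\frac{\alpha_2}{1-x}\in\Big[\frac13,\frac12\Big],\qquad M=\max\Big\{\frac{N_2}p,\frac{N_3}{1-p}\Big\},\qquad K=N_2+N_3.$$
Then $K$ is Poisson with mean $k'=k(1-x)$, and $\max\{T_2,T_3\}=(M-3)/(1-x)$. If action $1$ is present and $N_1=0$, then $T_1=-1/x\le-3/(1-x)$. Hence
$$\max_aT_a\le\frac{M-3}{1-x}+T_1^++\mathbf 1\{N_1>0\}\frac{(3-M)^+}{1-x},$$
and so
$$(1-x)S\le\mathbb E[M-K]-1-2x+\frac{k^2x}2+(1-e^{-kx})\,\mathbb E(3-M)^+.\tag{8}$$

Let $B_j(i)$ be the probability that a Binomial$(j,p)$ variable equals $i$. We have
$$M-K=\frac{(N_2-pK)^+}p+\frac{(N_2-pK)^-}{1-p},$$
and $N_2-pK$ has conditional mean zero given $K$. Summing the identity $(i-jp)B_j(i)=jp(1-p)[B_{j-1}(i-1)-B_{j-1}(i)]$ over $i>jp$ gives
$$\mathbb E[M-K\mid K=j]\le j\max_iB_{j-1}(i).$$
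This maximum is $1$ for $j=1$, at most $2/3$ for $j=2$, and at most $1/2$ for $j=3$. It does not increase with $j$. Thus
$$\mathbb E[M-K]\le\frac{k'}2+k'e^{-k'}\Big(\frac12+\frac{k'}6\Big)\le0.645(1-x)+0.265.$$

Next, $\mathbb E[(3-M)^+\mid K=j]$ equals $3$ for $j=0$ and $1$ for $j=1$. For $j=2$ it is at most $1/2$, since $M\ge2$ and $M<3$ requires $N_2=N_3=1$. For $j\ge3$ it is zero. So the last term of (8) is at most
$$e^{-k}(e^{kx}-1)\Big(3+k+\frac{k^2}4\Big)\le0.28\cdot1.53x\cdot4.71\le2.02x,$$
where we used $e^{kx}-1\le4x(e^{k/4}-1)$. Since $k^2/2<0.835$, inequality (8) gives $(1-x)S\le-0.09+0.21x<0$.

*Case 3: $\alpha_1>1/4$.* Here $n=3$ and $c=4\alpha$. With $U_a=N_a/\alpha_a-|N|$, we have $S=\mathbb E[\max_aU_a]-2$. Let $m_j=\mathbb E[\max_aU_a\mid|N|=j]$. Direct calculation gives
$$m_0=0,\qquad m_1=2,\qquad m_2=2(1+\alpha_3-\alpha_1)\le\frac52.$$
Since $\sum_a\alpha_aU_a=0$, the Cauchy–Schwarz inequality gives
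$$U_a^2\le\frac{1-\alpha_a}{\alpha_a}\sum_{a'}\alpha_{a'}U_{a'}^2\le3\sum_{a'}\alpha_{a'}U_{a'}^2.$$
Given $|N|=j$, the last sum has mean $2j$. So $m_j\le\sqrt{6j}\le\sqrt2\,j$ for $j\ge3$, and
$$S+2\le\sqrt2\,k+ke^{-k}\Big[2-\sqrt2-\Big(\sqrt2-\frac54\Big)k\Big]<1.83+0.14<2.\qquad∎$$

**Proof of Theorem 2.** Generate the counts under $\alpha$ and $\alpha^*$ from a common Poisson$(k)$ number of draws, coupling each pair of draws to differ with probability $\|\alpha-\alpha^*\|$. The number of disagreements is Poisson, so
$$\|\psi(\alpha)-\alpha^*\|=\|\psi(\alpha)-\psi(\alpha^*)\|\le1-e^{-k\|\alpha-\alpha^*\|}.$$
Let $\delta=\limsup_t\|\alpha_t-\alpha^*\|=\max_{\alpha\in\mathcal L}\|\alpha-\alpha^*\|$. Since $\mathcal L$ is almost surely invariant, (6) gives $\delta\le1-e^{-k\delta}$. Hence $\delta\le\rho(k)$. Sharpness is Corollary 1(2), proved in Section A.3. ∎

**Proof of Theorem 1.** By Lemma 1, the limit of $\alpha_t$ is almost surely a $\pi$-equilibrium whenever it exists. If $k\le1$, Theorem 2 gives convergence to a nonrandom limit. If $|A_\pi|=1$, the frequencies are constant. In the remaining cases we apply Lemma 2 with $A_\pi$ as the action set.

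*Two reachable actions.* Identify the simplex with $[0,1]$. By Lemma 1(2), the analytic function $F$ does not vanish at the endpoints, so it has finitely many zeros. Chains with small enough jumps can cross a point where $F\ne0$ in only one direction. The connected, internally chain transitive set $\mathcal L$ is therefore a single zero, for every $k$. If $k\le\kappa$, then $e^VF$ is strictly decreasing by Lemma 2, so the zero is unique.

*Three reachable actions and $k\le\kappa$.* First, the open triangle contains no invariant Jordan curve. The region enclosed by such a curve would be invariant and have compact closure in the open triangle. Its area, weighted by $e^V$, would then be constant along the flow. This contradicts Lemma 2 and Liouville's formula.

Second, there are finitely many rest points. They form a compact subset of the open triangle by Lemma 1(2). At each of them $\operatorname{div}F<0$, so some coordinate of $F$ has a nonzero gradient, and the nearby rest points lie on an analytic arc. As $F$ is analytic along this arc, either the rest point is isolated or the arc consists of rest points. The nonisolated rest points thus form a compact one-dimensional manifold without boundary. If it were nonempty it would contain an invariant Jordan curve. So all rest points are isolated, and by compactness there are finitely many.

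Now multiply $F$ by a smooth function that equals one near $\mathcal L$, is positive on the open triangle, and vanishes on its boundary. This gives a flow on the open triangle, which is homeomorphic to the plane, and (F3) applies to $\mathcal L$. A periodic orbit or a cyclic chain in $\mathcal L$ would contain a Jordan curve invariant under (2). Hence $\mathcal L$ consists of rest points, and being connected it is a single point.

*Necessity.* For part 1, use Proposition 2(2) when $n=3$ and $k>\kappa$, and Corollary 1(2) when $n\ge4$ and $k>1$. In these environments the only possible limit is the unique equilibrium. It is not a limit frequency, so convergence has probability zero.

For part 2, use Proposition 2(1) when $n=2$ and $k>\kappa$, and Corollary 1(1) when $n\ge3$ and $k>1$, together with Lemma 1(4).

When extra actions are needed, extend the count rule so that they are never chosen before applying Lemma 3. This changes neither the equilibria nor the dynamic (2). ∎

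### A.3 Proofs for Section 4

**Proof of Lemma 3.** *Step 1: Outcomes.* On the finite set $\{N:1\le|N|\le L\}$, the rule $\varphi$ is a lottery over deterministic rules. Let $\mathcal R$ be the support of this lottery, and let $Y_0=\{1,\dots,L\}\times\mathcal R$. Under $p^*$, every action produces a uniform label and an independent rule drawn from the lottery.

For $d\in\mathbb N^{A\times Y_0}$, set $b(d)=0$ if $d$ is empty or two of its experiences share a label. Otherwise, take the rule attached to the lowest label and apply it to the action counts of $d$. The count rule of $b$ is $\varphi^L$, and $b(d)=0$ whenever $|d|>L$. It remains to make $b(d)$ the unique best reply.

*Step 2: Models.* Let $Y=Y_0\cup\{+,-\}$. Utility is $1$ at $+$, $-1$ at $-$, and $0$ on $Y_0$. Put $c=1/(2|Y_0|)$. Given $\omega\in(0,c]^{A\times Y_0}$ and $s\in[-1/2,1/2]^A$, define a model as follows. Set $p_a(y)=\omega(a,y)$ on $Y_0$. Divide the remaining mass, which is at least $1/2$, between $+$ and $-$ so that action $a$ has expected utility $s_a$. The likelihood of $d$ under this model is the monomial $\omega^d$.

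Take a uniform prior over $p^*$ and finitely many such models $(\omega_j,s_j)$ with distinct $\omega_j$. Every action has expected utility zero under $p^*$. So, up to a common positive factor, the posterior expected utility of $a$ is
$$W_a(d)=\sum_js_{j,a}\,\omega_j^d.$$
A common rescaling brings any real coefficients into $[-1/2,1/2]$. It is therefore enough to find sums of this form, with arbitrary real coefficients, whose unique maximizer is $b(d)$.

*Step 3: Interpolation.* The monomials of degree at most $L$ are linearly independent functions on $(0,c/2)^{A\times Y_0}$. We can thus choose finitely many points $\omega_j$ in this cube, and coefficients, such that $W_a(d)=\mathbf 1\{b(d)=a\}$ for $|d|\le L$. For some $C>0$, these sums satisfy $|W_a(d)|\le C(c/2)^{|d|}$ for all $a$ and $d$.

Choose distinct $t_0,\dots,t_{L+1}\in[c/2,c]$, and let $H(i)$ be the divided difference of $t\mapsto t^i$ at these points. Then $H(i)=0$ for $i\le L$. For $i>L$, the mean value theorem for divided differences gives
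$$H(i)\ge\binom i{L+1}(c/2)^{i-L-1}\ge(c/2)^i.$$
Moreover, $H(|d|)$ is a linear combination of the monomials $\omega^d$ at the points $\omega=(t_l,\dots,t_l)$. Adding $3C\,H(|d|)$ to $W_0$ changes nothing when $|d|\le L$, and makes $0$ the unique maximizer when $|d|>L$. ∎

**Proof of Proposition 1.** *Step 1: A sampling rule for $P$.* Since $P$ is inward, there is $c>0$ such that $\beta_i+cP_i(\beta)>0$ on the simplex for every $i$. Pólya's theorem says that a homogeneous polynomial that is positive on the simplex has all coefficients strictly positive after multiplication by a high enough power of $\sum_i\beta_i$ (Hardy et al. [1952], Theorem 56). So there is $r\ge1$ such that each $\beta_i+cP_i$ agrees on the simplex with a form of degree $r$ whose coefficients are all strictly positive.

By continuity, there is $\tau_0>0$ such that the same holds, for $0\le\tau\le\tau_0$, for
$$T_i^\tau(\beta)=\beta_i+cP_i(\beta)-\tau\Big(\frac1m-\beta_i\Big).$$
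These forms sum to $(\sum_i\beta_i)^r$, so dividing their coefficients by the multinomial coefficients gives probability vectors. We obtain a randomized rule that maps $r$ independent draws from $\beta$ to an action with law $T^\tau(\beta)$.

*Step 2: The count rule.* Define $\varphi$ as follows.

- If at least $r$ recalled experiences have nonzero actions, select $r$ of them at random and apply the rule of Step 1.
- If between $1$ and $r-1$ do, copy the action of one of them at random.
- If none does but $N\ne0$, choose a uniform nonzero action with probability $\varepsilon$, and otherwise choose $0$.
- If $N=0$, choose $0$.

Implement $\varphi^L$ by Lemma 3, with $L\ge r$. All actions are reachable when $\varepsilon>0$.

Write $\alpha=(1-x,x\beta)$, and set
$$w_j(x)=\mathbb E\big[\lambda_L(|N|)\mathbf 1\{|N|-N_0\ge j\}\big],\qquad\sigma(x)=\mathbb E\big[\lambda_L(|N|)\mathbf 1\{|N|=N_0\ge1\}\big].$$
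Given $N_0$ and $|N|$, the nonzero actions are independent draws from $\beta$. Hence, for $i\ne0$,
$$\begin{aligned}\psi_i(\alpha)&=(w_1-w_r)\beta_i+w_rT_i^\tau(\beta)+\varepsilon\sigma/m\\&=(w_1+\varepsilon\sigma)\beta_i+c\,w_rP_i(\beta)+(\varepsilon\sigma-\tau w_r)\Big(\frac1m-\beta_i\Big).\end{aligned}\tag{9}$$
Summing over $i$ gives $\dot x=w_1(x)+\varepsilon\sigma(x)-x$, which involves neither $\beta$ nor $\tau$.

*Step 3: Parameters.* From $\mathbb E[\lambda_L(|N|)z^{|N|}]=e^{-k}(1+kz/L)^L$ we get
$$w_1(x)=e^{-k}\Big[\Big(1+\frac kL\Big)^L-\Big(1+\frac{k(1-x)}L\Big)^L\Big],\qquad\sigma(x)=e^{-k}\Big[\Big(1+\frac{k(1-x)}L\Big)^L-1\Big].$$
As $L\to\infty$, $w_1(\underline x)\to1-e^{-k\underline x}>\underline x$. Fix $L\ge r$ with $w_1(\underline x)>\underline x$. The function $w_1$ is concave, with $w_1(0)=0$ and $w_1(1)<1$. So it has a unique positive fixed point $x_0\in(\underline x,1)$, and $w_1'(x_0)<1$.

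The function $\sigma$ is decreasing and vanishes only at $1$. Thus $w_1+\varepsilon\sigma-x$ is positive on $[0,x_0]$, has a negative derivative on $[x_0,1]$, and is negative at $1$. Its unique zero $x^*\in(x_0,1)$ satisfies part 1.

Finally, set $\tau=\varepsilon\sigma(x^*)/w_r(x^*)$. Since $w_r$ is bounded away from zero on $[x_0,1]$, we have $\tau\le\tau_0$ for small $\varepsilon$. At $x=x^*$, equation (9) becomes $\psi_i(\alpha)-\alpha_i=c\,w_r(x^*)P_i(\beta)$, which is part 2. ∎

**Proof of Corollary 1.** In the environment of Proposition 1, every compact invariant set lies in the slice $x=x^*$. Equilibria correspond to zeros of $P$. Their eigenvalues are those of $c'DP$ together with one negative number.

*Part 1.* Take $m=2$ and
$$P_1(\beta)=-P_2(\beta)=-\prod_{i=1}^{2J-1}\Big(\beta_1-\frac i{2J}\Big).$$
This field is inward. Its zeros are simple, and exactly $J$ of them are sinks. Apply Lemma 1.

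*Part 2.* Take $m=3$. Choose $\underline x<\rho(k)$ and interior points $\beta^*,\beta'$, close to different vertices, such that $\underline x\,\|\beta'-\beta^*\|\ge\rho(k)-\eta$. Choose a quadratic $Q$ such that $\{Q\le1\}$ is an ellipse inside the open triangle with $\beta^*$ and $\beta'$ in its interior. Let $R$ be rotation by a right angle in the tangent plane, and define
$$P(\beta)=R(\beta-\beta^*)+\Lambda\big(1-Q(\beta)\big)(\beta-\beta^*).$$
Where $\beta_i=0$, both $1-Q$ and $\beta_i-\beta_i^*$ are negative and bounded away from zero. So $P$ is inward for large $\Lambda$. Its two terms are orthogonal, so $\beta^*$ is its only zero, and both eigenvalues there have real part $\Lambda(1-Q(\beta^*))>0$. By Lemma 1, there is no limit frequency, and $\mathcal L$ almost surely contains a nonconstant solution.

Let $\nu$ be the gauge of the ellipse about $\beta^*$: it is homogeneous of degree one in $\beta-\beta^*$ and equals one on $\{Q=1\}$. Along a nonconstant solution of $\dot\beta=P(\beta)$,
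$$\frac d{ds}\log\nu=\Lambda(1-Q)+\nabla\log\nu\cdot R(\beta-\beta^*).$$
The last term is bounded independently of $\Lambda$. For large $\Lambda$, the derivative is therefore at least one on $\{0<\nu\le\nu(\beta')\}$, and the solution eventually remains in $\{\nu\ge\nu(\beta')\}$.

The solution also turns around $\beta^*$ at unit angular speed. It must then meet the ray from $\beta^*$ through $\beta'$ at or beyond $\beta'$. Thus $\mathcal L$ contains a point at distance at least $x^*\|\beta'-\beta^*\|\ge\rho(k)-\eta$ from $\alpha^*$. ∎

**Proof of Proposition 2.** In Steps 1 and 2 we take $k>\kappa$ sufficiently close to $\kappa$. Step 3 removes this restriction.

*Step 1: A count rule.* Define
$$\ell_\gamma(z)=ke^{-k}\Big(1+kz+\frac{\gamma k^2z^2}2\Big),\qquad G(x)=\frac1x\int_0^{kx}se^{-s}\,ds,$$
with $G(0)=0$. Then $xG(x)$ is the probability that a Poisson$(kx)$ variable is at least two. For $x\in[0,1]$,
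$$\frac{k^2e^{-k}x}2\le G(x)\le\min\Big\{\frac k2(1-e^{-kx}),\ \ \frac{k^2x}2-k^3x^2\Big(\frac13-\frac k8\Big)\Big\}.\tag{10}$$
The first upper bound follows from $2\,\mathbb P[X\ge2]\le\mathbb E[X\mathbf 1\{X\ge2\}]$, and the second from $e^{-s}\le1-s+s^2/2$.

Let $\gamma^*$ solve $\ell_{\gamma^*}(1)=1$. At $k=\kappa$ it equals $2(\kappa-1)/(\kappa(2-\kappa))\in(0,1)$, so $\gamma^*\in(0,1)$ for nearby $k$. Put
$$D=\ell_{\gamma^*}'(1)=2-ke^{-k}(2+k),\qquad\theta=\frac{2D}{k^2},\qquad B=\frac{k^3e^{-k}}2.$$
By (3), $k^2/2-D=q:=q(k)>0$. So $\theta<1$, and $\theta\to1$ as $k\downarrow\kappa$. Since $e^{-\kappa}/2<0.14$ and $1/3-\kappa/8>0.17$, we may assume
$$\theta>\frac12,\qquad\frac{e^{-k}}2<\theta\Big(\frac13-\frac k8\Big).\tag{11}$$

Given $\gamma_1,\gamma_2\in(0,1)$, define a count rule on $\{0,1,2\}$ as follows, assigning all remaining probability to action $0$.

- If $N_1+N_2=1$ and $N_i=1$ for $i\in\{1,2\}$, choose $i$ with probability $1$ when $N_0\le1$, and with probability $\gamma_i$ when $N_0=2$.
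- If $N_1\ge2$ and $N_2=0$, choose $1$.
- If $N_1+N_2\ge2$ and $N_2\ge1$, choose $2$ with probability $\theta$.

At $\alpha=(z,x,y)$, with $z=1-x-y$, we have $\psi_1=xh_1$ and $\psi_2=yh_2$, where
$$h_1=\ell_{\gamma_1}(z)+e^{-ky}G(x),\qquad h_2=\ell_{\gamma_2}(z)+\theta G(y)+\theta ke^{-ky}(1-e^{-kx}).$$

*Step 2: Rest points.* Take $\gamma_1=\gamma^*+\delta$ and $\gamma_2=\gamma^*-\delta$, with $\delta>0$ small. Up to terms of second order in $(x,y,\delta)$,
$$h_1-1=B\delta+qx-Dy,\qquad h_2-1=-B\delta+Dx.\tag{12}$$
By the implicit function theorem, $h_1=h_2=1$ has a unique solution $\alpha^\circ$ near $x=y=0$. It satisfies
$$x^\circ=\frac{B\delta}D+O(\delta^2),\qquad y^\circ=\frac{B\delta+qx^\circ}D+O(\delta^2),$$
so it is interior. The Jacobian of $F$ there is
$$\begin{pmatrix}qx^\circ&-Dx^\circ\\Dy^\circ&0\end{pmatrix}+O(\delta^2).$$
Its trace and determinant are positive, so both eigenvalues have positive real part.

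Following Hofbauer and Sigmund [1998], call a fixed point *saturated* if $h_1\le1$ and $h_2\le1$ there. We claim that $\alpha^\circ$ is the only saturated fixed point when $\delta$ is small.

By (10) and (11), for all $y\in[0,1]$,
$$h_2(0,y)-1\le-B\delta(1-y)^2+k^3y^2\Big[\frac{e^{-k}}2-\theta\Big(\frac13-\frac k8\Big)\Big]<0.$$
A fixed point with $x=0$ thus has $y=0$, and it is not saturated because $h_1(0,0)=1+B\delta$. So a saturated fixed point has $x>0$ and $h_2\le h_1=1$. By (10),
$$0\ge h_2-h_1\ge-2B\delta+\theta G(y)+\Big(\theta-\frac12\Big)ke^{-k}(1-e^{-kx}),$$
which forces $x+y=O(\delta)$. If $y=0$, then (12) gives $h_1>1$, a contradiction. Hence $y>0$ and $h_1=h_2=1$, and the point is $\alpha^\circ$. Fix such a $\delta$.

*Step 3: Implementation.* At any larger capacity, we obtain the same response map by first discarding recalled experiences independently with the appropriate probability. The resulting rule $\varphi$ still has $\varphi_i(N)=0$ whenever $i\ne0$ and $N_i=0$. From now on $k$ is the actual capacity, and $h_1,h_2$ are the functions constructed above.

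At each $N\ne0$, replace $\varphi(N)$ with probability $\varepsilon$ by a uniform nonzero action. Then apply Lemma 3, and call the resulting response map $\psi^{L,\varepsilon}$. All actions are reachable when $\varepsilon>0$. As $L\to\infty$ and $\varepsilon\to0$, we have $\psi^{L,\varepsilon}\to\psi$ in $C^1$ on the simplex. This follows from dominated convergence, because $|N|$ is Poisson$(k)$ at every $\alpha$ and $\partial_a\psi=k\,\mathbb E[\varphi(N+e_a)-\varphi(N)]$.

*Step 4: Three actions.* Take $\varepsilon=1/L$. For $i=1,2$,
$$\psi_i^{L,\varepsilon}(\alpha)>(1-\varepsilon)\,\alpha_i\,h_i^L(\alpha),\qquad h_i^L(\alpha):=k\,\mathbb E\Big[\frac{\lambda_L(|N|+1)\,\varphi_i(N+e_i)}{N_i+1}\Big],$$
and $h_i^L\to h_i$ uniformly. At a fixed point of $\psi^{L,\varepsilon}$ we therefore have $\alpha_i>0$ and $(1-\varepsilon)h_i^L<1$. So every accumulation point of such fixed points, as $L\to\infty$, is saturated and equals $\alpha^\circ$.

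Since $DF(\alpha^\circ)$ is invertible and the convergence is in $C^1$, the map $\psi^{L,\varepsilon}-\mathrm{id}$ is injective on a fixed neighborhood of $\alpha^\circ$ for large $L$. The environment then has exactly one equilibrium, and both of its eigenvalues have positive real part. By Lemma 1 there is no limit frequency. This proves part 2.

*Step 5: Two actions.* Restrict the rule of Step 1 to the actions $\{0,1\}$, so that $\psi_1(x)=xh_1(x,0)$. When $\gamma_1=\gamma^*$, (12) gives $h_1(x_2,0)>1$ for some small $x_2>0$. Lower $\gamma_1$ slightly. This inequality persists, while $h_1(x_1,0)<1$ for some $x_1\in(0,x_2)$.

Implement this rule as in Step 3. For large $L$ and small $\varepsilon>0$, the function $\psi_1^{L,\varepsilon}(x)-x$ has signs $+,-,+,-$ at $0,x_1,x_2,1$. Let $\omega=\mathbb E[\lambda_L(|N|)\mathbf 1\{N\ne0\}]$, a constant that exceeds $\psi_1^{L,0}$ on $[0,1)$. On that interval,
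$$\psi_1^{L,\varepsilon}(x)-x=\big(\omega-\psi_1^{L,0}(x)\big)\Big(\varepsilon-\frac{x-\psi_1^{L,0}(x)}{\omega-\psi_1^{L,0}(x)}\Big).$$
By Sard's theorem we may take $\varepsilon$ to be a regular value of the last fraction. All zeros are then simple, so there is a sink in $(0,x_1)$ and another in $(x_2,1)$. This proves part 1. ∎

## References

Benaïm, M. (1999). "Dynamics of stochastic approximation algorithms." *Séminaire de Probabilités XXXIII*. Springer, 1–68.

Benaïm, M. and M. W. Hirsch (1995). "Chain recurrence in surface flows." *Discrete and Continuous Dynamical Systems*, 1, 1–16.

Benaïm, M. and M. W. Hirsch (1999). "Mixed equilibria and dynamical systems arising from fictitious play in perturbed games." *Games and Economic Behavior*, 29, 36–72.

Cox, J. T., R. Durrett, and E. A. Perkins (2013). *Voter model perturbations and reaction diffusion equations*. Astérisque, 349.

Fudenberg, D., G. Lanzani, and P. Strack (2026). "Limited memory, learning, and stochastic choice." Working paper, August 6.

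Hardy, G. H., J. E. Littlewood, and G. Pólya (1952). *Inequalities*. 2nd ed. Cambridge University Press.

Heller, Y. and E. Mohlin (2018). "Social learning and the shadow of the past." *Journal of Economic Theory*, 177, 426–460.

Hill, B. M., D. Lane, and W. Sudderth (1980). "A strong law for some generalized urn processes." *Annals of Probability*, 8, 214–226.

Hofbauer, J. and K. Sigmund (1998). *Evolutionary games and population dynamics*. Cambridge University Press.

Mossel, E. and Y. Peres (2005). "New coins from old: Computing with unknown bias." *Combinatorica*, 25, 707–724.

Nyarko, Y. (1991). "Learning in mis-specified models and the possibility of cycles." *Journal of Economic Theory*, 55, 416–427.

Pemantle, R. (1990). "Nonconvergence to unstable points in urn models and stochastic approximations." *Annals of Probability*, 18, 698–712.

Raimond, O. and P. Tarrès (2023). "Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes." arXiv:2311.02978.

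Rosenzweig, M. L. and R. H. MacArthur (1963). "Graphical representation and stability conditions of predator-prey interactions." *American Naturalist*, 97, 209–223.

Smale, S. (1976). "On the differential equations of species in competition." *Journal of Mathematical Biology*, 3, 5–7.
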